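\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}

\title{Minimax rates of probability density estimation of sample maximum when the block size differs from the forecast period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density of the maximum of $m$ i.i.d.\ observations is to be estimated from the maxima of $N$ blocks of size $k$, where $n=Nk$. We assume that the penultimate shape parameter is bounded and that its first $s-1$ derivatives are bounded by $\eps$, so that $\eps$ measures the misspecification of the generalized extreme value model. The minimax $L_1$ risk is determined up to constant factors, uniformly in $k$, $m$, $N$ and $\eps\le1$, provided that $N\eps^2$ exceeds a constant and $m\le n\eps^2$. For twice differentiable densities ($s=2$) and fixed $\eps$, block maxima give the full-sample rate $(m/n)^{2/5}$ if and only if $\limsup k/m<5/2$. For a fixed ratio $k/m>5/2$ the rate is $N^{-m/k}(\ln N)^{4m/k-2}$, and uniformly consistent estimation is possible if and only if $k=o(m\ln N)$. One piecewise fitted distribution, tuned by $s$ and $\eps$ but not by $m$, attains the lower bound throughout. We also obtain the minimax exponents under a differentiable second order tail condition. Finally, for fixed $\eps$, a fixed ratio above the threshold and $k/\ln N\to\infty$, the number of upper order statistics per block needed to restore the full-sample rate is of the order $\ln N$.
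\end{abstract}

\section{Density estimation of sample maximum from block maxima}
Consider an i.i.d.\ sequence $X_1,X_2,\cdots$ with distribution function $F$ and density $f$. The maximum over a forecast period of length $m$ has the sample maximum density ({\it smd}) $f_{(m)}:=mfF^{m-1}$. The first $n=Nk$ variables are cut into $N$ blocks of size $k$, and only the block maxima $Y_1,\cdots,Y_N$ are kept. The case $k=1$ is the full sample. The case $k>m$ occurs when, for example, an archive holds annual maxima and a forecast is wanted for a few months.

Moriyama [1] (see also [2]) compared three estimators of {\it smd}: a fitted generalized extreme value (GEV) density (PE), a plug-in kernel estimator based on the full sample (NE1), and a kernel estimator based on block maxima with $k=m$ (NE2). He traced the bias of PE to two sources, namely the difference between $k$ and $m$ and the inexactness of the GEV approximation. We determine how much these two sources cost every estimator.

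To measure the second source, set
$$V(y):=F^{-1}(\exp(-e^{-y})),\qquad \xi(y):=(\ln V')'(y),\qquad y\in\mathbb{R}.$$
Then $\xi(\ln m)$ is the penultimate shape parameter of Smith [3] at block size $m$. The function $\xi$ is constant exactly when $F$ is GEV, and $\xi(y)\to\gamma$ as $y\to\infty$ is the von Mises condition with extreme value index $\gamma$. Fix an integer $s\ge2$ and $B>0$, and let $0<\eps\le1$.

\begin{assumption}
$V\in C^{s+1}(\mathbb{R})$, $V'>0$, $|\xi|\le B$, and $|\xi^{(j)}|\le\eps$ for $j=1,\cdots,s-1$.
\end{assumption}

We write $\mathcal{F}(\eps)$ for this class. Its densities are $s$ times continuously differentiable inside their supports, so $s=2$ is the smoothness used in [1]. The location, the scale and the shape are unknown. Conditions on the upper tail alone, which cover the Burr, reversed Burr and Weibull distributions, are treated in Section 4. The minimax risk is
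$$R(N,k,m):=\inf_{\widetilde f}\sup_{F\in\mathcal{F}(\eps)}\E\int|\widetilde f(x)-f_{(m)}(x)|\dd x,$$
where the infimum is over all estimators based on $Y_1,\cdots,Y_N$. Throughout, we set
$$\theta:=\frac mk,\qquad r:=\frac{s}{2s+1},\qquad T:=N\eps^2,\qquad L:=\ln T,\qquad u_*:=L-2s\ln L.$$

\begin{assumption}
$L\ge4$, $L\ge4s\ln L$, and $m\le n\eps^2$ (i.e.\ $\theta\le T$).
\end{assumption}

The first two conditions hold once $T$ exceeds a constant depending on $s$. Assumption 2 thus says that the misspecification $\eps$ is not negligible against the parametric sampling error $\{(k\vee m)/n\}^{1/2}$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $s$ and $B$.

Beirlant and Devroye [4] and Novak [5] showed that, without tail assumptions, the law of the maximum of $n$ observations cannot be estimated consistently from $n$ observations. Hall and Welsh [6] and Drees [7] gave minimax bounds for the extreme value index. These works use the full sample. Dombry and Ferreira [8] proved the asymptotic normality of the GEV maximum likelihood estimator based on block maxima.

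Two other works are closer to our question. Belzile and Davison [9] computed the loss of Fisher information caused by overly long blocks in the exact GEV model. They pointed out that passing from maxima back to a lower level is an extrapolation. In auction models, Menzel and Morganti [10] showed that recovering a parent distribution function from an order statistic is an irregular problem, and they derived optimal rates slower than the root rate. The same lack of data in the lower tail is at work here. To our knowledge, the minimax rate for {\it smd} as a function of $k$, $m$ and $\eps$, and the thresholds in $k/m$ that follow from it, have not been obtained before.

Section 2 states the lower bound, and Section 3 constructs an estimator that attains it. Section 4 compares the rates with those of [1] and treats two related settings. All proofs are collected in the Appendices.

\section{Lower bound in estimation of {\it smd}}
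Define $\Psi:=1\wedge\eps(A+D)$, where
$$A:=\theta T^{-r}\int_0^{u_*}u^{-r}e^{(r-\theta)u}\dd u,\qquad
D:=\begin{dcases}
(\theta L)^{-s}e^{-\theta u_*} ~~~&\text{for}~~~\theta L\ge1\\
(\theta L)^{-B} ~~~&\text{for}~~~\theta L<1.
\end{dcases}$$

\begin{theorem}
Under Assumption 2, $R(N,k,m)\ge c\Psi$. The bound remains true if the supremum is restricted to those $F\in\mathcal{F}(\eps)$ whose $\xi$ is constant on $[\ln(k\vee m)+2,\infty)$. When $\theta L\ge1$, this constant value may be any prescribed $\gamma\in(-B,B)$, with $c$ depending also on $\gamma$.
\end{theorem}

Hence, for $\theta L\ge1$, the bound applies even when the extreme value index is known and the far upper tail is exactly GEV.

The two terms are easiest to read on the scale $u=-k\ln F(x)$. There the data have intensity $Ne^{-u}$, while the future maximum has density $\theta e^{-\theta u}$. The local relative error of a density estimator grows roughly as $e^{ru}$, and $A$ is its average under the target. This average is dominated by small $u$ if $\theta>r$ and by large $u$ if $\theta<r$. Beyond $u_*$ there are too few data to improve on extrapolation, and $D$ is the error of that extrapolation.

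\section{Piecewise fitting estimation of {\it smd}}
From now on $u$ stands for $e^{-y}$. Let $G$ be a standard Gumbel variable, and let $g_\theta(y):=\theta ue^{-\theta u}$ be the density of $G+\ln\theta$. Set $g:=g_1$ and $W(y):=V(y+\ln k)$. A block maximum is distributed as $W(G)$, and $f_{(m)}$ is the density of $W(G+\ln\theta)$. We estimate $W$ from spacings of order statistics. The construction is a local version of the quantile matching of Pickands [11]. Its cell width follows the density of the data, as in regression with a degenerate design (Ga\"{\i}ffas [12]).

Set
$$H(y):=1\wedge\{Tg(y)\}^{-1/(2s+1)},\qquad \nu(y):=Ng(y)H(y),\qquad y_0:=-\ln u_*,\qquad y_{i+1}:=y_i+H(y_i).$$
We write $u_i$, $H_i$, $\nu_i$ for the values at $y_i$, and we call $J_i:=[y_i,y_{i+1}]$ a cell. Let $q:=2s-1$, and let $I+1$ be the first index with $\nu_i<6q$. Each of $J_0,\cdots,J_I$ is divided by the nodes $y_{il}:=y_i+lH_i/q$ $(l=0,\cdots,q)$. At a node $y$, let $Z(y)$ be the $j(y)$th largest block maximum, where $j(y):=\lceil N(1-e^{-u})\rceil$.

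Among polynomials $P$ of degree at most $s-1$, let $\widehat P_i$ minimize
$$Q_i(P):=\max_{1\le l\le q}\left|\ln\int_{y_{i,l-1}}^{y_{il}}e^{P(v)}\dd v-\ln\{Z(y_{il})-Z(y_{i,l-1})\}\right|,$$
with ties broken by the lexicographic order of the coefficients. Choose $\widehat c_i$ so that $\int_{J_i}e^{\widehat P_i+\widehat c_i}=Z(y_{i+1})-Z(y_i)$, and set
$$\widehat W(y):=Z(y_i)+\int_{y_i}^y e^{\widehat P_i(v)+\widehat c_i}\dd v,\qquad y\in J_i.$$
The formula for $i=0$ is also used for $y<y_0$, and that for $i=I$ is also used for $y>y_{I+1}$. Appendix C shows that these steps are well defined. The function $\widehat W$ is continuous and strictly increasing, and it depends on neither $m$ nor $B$. Our estimator $\widehat f_{(m)}$ is the density of $\widehat W(G+\ln\theta)$ given the data. For $s=2$ it is a GEV density on each piece.

\begin{theorem}
Under Assumptions 1 and 2, $\E\int|\widehat f_{(m)}-f_{(m)}|\le C\Psi$. Consequently,
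$$R(N,k,m)\asymp\Psi.$$
\end{theorem}

\begin{cor}
Suppose Assumption 2. If $k\le m$, then $R(N,k,m)\asymp\eps^{1/(2s+1)}(m/n)^r$. For any fixed $\theta>0$, with constants depending also on $\theta$,
$$R(N,k,m)\asymp\eps\times
\begin{dcases}
T^{-r} ~~~&\text{for}~~~k/m<2+1/s\\
T^{-r}L^{1-r} ~~~&\text{for}~~~k/m=2+1/s\\
T^{-\theta}L^{-s(1-2\theta)} ~~~&\text{for}~~~k/m>2+1/s.
\end{dcases}$$
\end{cor}

\begin{cor}
Let $\eps$ be fixed, $N\to\infty$ and $m/n\to0$. Then

{\rm (i)} $R(N,k,m)\to0$ if and only if $k=o(m\ln N)$;

{\rm (ii)} $R(N,k,m)=O(R(n,1,m))$ if and only if $\limsup k/m<2+1/s$.
\end{cor}

For fixed $\theta$, the future maximum falls below all $N$ block maxima with probability of the order $N^{-\theta}$. An estimator that vanishes below $\min_iY_i$ has at least this risk. For fixed $\eps$ and $\theta<r$, it therefore misses the minimax rate by a factor $(\ln N)^{s(1-2\theta)}$ or more. Some extrapolation below the data is thus necessary.

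\section{Comparative study}
First let $s=2$ and let $\eps$ be fixed. In [1], the pointwise error of NE1 in the center of {\it smd}, relative to $f_{(m)}$, is of the order $(m/n)^{2/5}$. By Corollary 1, no estimator has a smaller order in $L_1$ over $\mathcal{F}(\eps)$. The same order is attained from block maxima whenever $\limsup k/m<5/2$. At the level of minimax $L_1$ rates, the reduction to block maxima made by NE2 therefore costs nothing. Blocks of length $3m$, on the other hand, lose a power of $N$ for every $s\ge2$.

For a fixed distribution the GEV approximation usually improves as $m$ grows. The following differentiable second order condition describes this and concerns only the upper tail. Fix $b\in\mathbb{R}$, $\rho\ge0$ and a positive nonincreasing function $\bar\eps$ on $[b,\infty)$ with $\bar\eps(y)\to0$ and $y^{-1}\ln\bar\eps(y)\to-\rho$ as $y\to\infty$.

\begin{assumption}
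On $[b,\infty)$, $V$ is of class $C^{s+1}$, $V'>0$, $|\xi|\le B$, and $|\xi^{(j)}|\le\bar\eps$ for $j=1,\cdots,s-1$.
\end{assumption}

To give examples, set $p:=1-\exp(-e^{-y})$. The Burr distribution $1-F(x)=(1+x^\alpha)^{-\ell}$ has $V=p^{-\gamma}(1-p^{1/\ell})^{1/\alpha}$ with $\gamma=1/(\alpha\ell)$. This is $e^{\gamma y}$ times a function of $(e^{-y},e^{-y/\ell})$ that is analytic and nonzero at the origin. Hence $\xi^{(j)}=O(e^{-\rho y})$ for $j\ge1$, with $\rho=1\wedge\ell^{-1}$. The same holds for the reversed Burr distribution, in which $V$ is replaced by $-1/V$. The Weibull distribution has $V=(-\ln p)^{1/\kappa}$ and $\xi^{(j)}=O(y^{-2})$ for $j\ge1$, which corresponds to $\rho=0$. All of these satisfy Assumption 3 for suitable $B$, $b$ and $\bar\eps$.

\begin{theorem}
Let $n\to\infty$, $m=n^{a+o(1)}$ with $0<a<1/(1+2\rho)$, and $m/k\to\theta_0\in(0,\infty]$. The minimax $L_1$ risk over the distributions satisfying Assumption 3 is $n^{-\lambda+o(1)}$, where
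$$\lambda:=a\rho+(1-a-2a\rho)(\theta_0\wedge r).$$
\end{theorem}

For $s=2$, $\rho>0$ and $k\le5m/2$, we have $\lambda=2(1-a)/5+a\rho/5$. This exceeds both the exponent $2(1-a)/5$ of the kernel rate $(m/n)^{2/5}$ and the exponent $a\rho$ of the misspecification. Table 1 lists $-\lambda$ for the forecast periods considered in [1]. A hyphen marks a case with $a\ge1/(1+2\rho)$, which Theorem 3 does not cover.

\begin{table}[h]
\caption{Polynomial minimax rates under Assumption 3 with $s=2$}
{\footnotesize\setlength{\arraycolsep}{3pt}
$$\begin{array}{|cc||ccc|ccc|ccc|}
\hline
&&\multicolumn{3}{c|}{m=n^{1/4}}&\multicolumn{3}{c|}{m=n^{1/2}}&\multicolumn{3}{c|}{m=n^{3/4}}\\
\rho&\text{member}&k\le\frac52m&k=4m&k=12m&k\le\frac52m&k=4m&k=12m&k\le\frac52m&k=4m&k=12m\\ \hline
1&\text{Burr},\ \ell=1&-7/20&-5/16&-13/48&\text{--}&\text{--}&\text{--}&\text{--}&\text{--}&\text{--}\\
1/3&\text{Burr},\ \ell=3&-19/60&-11/48&-19/144&-7/30&-5/24&-13/72&\text{--}&\text{--}&\text{--}\\
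1/10&\text{Burr},\ \ell=10&-61/200&-1/5&-1/12&-21/100&-3/20&-1/12&-23/200&-1/10&-1/12\\
0&\text{Weibull}&-3/10&-3/16&-1/16&-1/5&-1/8&-1/24&-1/10&-1/16&-1/48\\ \hline
\end{array}$$}
\end{table}

A classical way to reduce the loss from long blocks is to record the $K$ largest observations of each block (Smith [13]). The next theorem shows that no fixed $K$ improves the exponent.

\begin{theorem}
Let $\eps$ and $\theta<r$ be fixed, $N\to\infty$ and $k/\ln N\to\infty$. Let $R_K$ be the minimax $L_1$ risk over $\mathcal{F}(\eps)$ when the $K\le k$ largest observations of each block are available.

{\rm (i)} If $K=o(\ln N)$, then $R_K=N^{-\theta+o(1)}$.

{\rm (ii)} If $K\ge2\theta^{-1}\ln N$, then $R_K$ is of the exact order $(m/n)^r$.
\end{theorem}

The upper bounds use $s$ and $\eps$ (or $\bar\eps$) as known quantities. We do not treat their data-driven choice, nor exact constants.

\appendix
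\section*{Appendices}
\section{Preliminary estimates}
Assumption 2 gives $2\le L/2\le u_*\le L$ and $e^{-u_*}=L^{2s}/T$. Thus $Tg(y_0)=u_*L^{2s}$ and $1/L\le H_0\le2/L$. For $y\ge y_0$ we have
\begin{align}
(1\vee u)H\le1,\qquad \eps H^s\le\nu^{-1/2}=\eps\max\{(Tg)^{-r},(Tg)^{-1/2}\}.\label{grid}
\end{align}
The first inequality holds because $(uH)^{2s+1}\le u^{2s}e^u/T\le(u_*/L)^{2s}$. The second follows from the definitions and is an equality where $Tg\ge1$. In particular, $\nu_0\ge(L^{2s+1}/2)^{2r}\ge L^{2s}/2\ge6q$, so that $I\ge0$.

Since $(\ln g_\theta)'=\theta u-1$, (\ref{grid}) shows that $H$, $\nu$ and all $g_\theta$ with $\theta\le1$ vary by at most a factor $e$ on each cell. Directly from the definitions,
\begin{align}
A\ge c\theta T^{-r}~~\text{for}~~\theta\le1,\qquad
A\asymp(\theta/T)^r~~\text{and}~~D\le\theta L^{-s}e^{-\theta u_*}\le\frac{L^s}T\le CA~~\text{for}~~\theta\ge1.\label{AD}
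\end{align}
As $\theta\le T$, we have $A\ge c\theta/T$ in both cases.

The following lemma is used for both bounds. Let $W\in C^2(\mathbb{R})$ satisfy $W'>0$ and $|(\ln W')'|\le B$. Let $U$ be continuous and piecewise $C^1$ on $\mathbb{R}$ with positive derivative. Write $p_W$ and $p_U$ for the densities of $W(G+\ln\theta)$ and $U(G+\ln\theta)$, and set
$$\Lambda_\theta(y):=1\wedge\left|\ln\frac{p_W(U(y))}{p_U(U(y))}\right|.$$

\begin{lemma}
Suppose that $U(z)=W(z+d)$ and that $U$ is $C^1$ on the interval $J$ between $z$ and $y$. Set $\omega(v):=|\ln U'(v)-\ln W'(v+d)|$. Then
$$\Lambda_\theta(y)\le C\left\{\sup_J\omega+(1+\theta u)\left(|d|+\int_J\omega(v)e^{B|y-v|}\dd v\right)\right\}.$$
\end{lemma}
{\it Proof.} Since $\Lambda_\theta\le1$, we may assume that the expression in braces is less than a small constant. Denote the integral by $\Delta$. As $\omega\le1$ on $J$,
$$|U(y)-W(y+d)|\le2\int_J\omega(v)W'(v+d)\dd v\le2\Delta W'(y+d).$$
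Within distance $1$ of $y+d$ we have $W'\ge e^{-B}W'(y+d)$. Hence $U(y)=W(y')$ for some $y'$ with $|y'-y-d|\le2e^B\Delta$, and in particular $|y'-y|\le1$. The logarithm of the ratio of the densities is
$$\ln g_\theta(y')-\ln g_\theta(y)+\ln U'(y)-\ln W'(y').$$
Its absolute value is at most $(1+e\theta u)|y'-y|+\omega(y)+B|y'-y-d|$. \hfill$\square$

\medskip
For $y=y_0-t$ with $t>0$, Lemma 1 will produce the function
$$\Omega_\theta(y):=(1+Lt)^s+(1+\theta u)\left\{\frac1L+\int_0^t(1+Lv)^se^{B(t-v)}\dd v\right\}.$$
With $w:=u-u_*=u_*(e^t-1)$, it satisfies
\begin{align}
\Omega_\theta(y)\le C\times\begin{dcases}
(1+\theta)(1+w)^s(1+\theta w)^{B+2}~~~&\text{for}~~~\theta L\ge1\\
L^s(\theta L)^{-B}(1+\theta u)^{B+1}~~~&\text{for}~~~\theta L<1.
\end{dcases}\label{Omega}
\end{align}
In the first case, bound the braces by $L^{-1}(1+Lt)^{s+1}e^{Bt}$, and use $Lt\le2w$, $(1+\theta u)/L\le2\theta e^t$ and $e^t\le1+2\theta w$. In the second case, $(1+Lv)^s\le L^s(1+v)^s$ and $B>0$ give $\Omega_\theta\le CL^s(1+\theta u)e^{Bt}$, and $e^t\le2\theta u/(\theta L)$.

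\section{Proof of Theorem 1}
We use the methods of Le Cam and Assouad (see Tsybakov [14]). Write $h^2:=\int(\sqrt{p_0}-\sqrt{p_1})^2$ for two possible densities $p_0$, $p_1$ of one block maximum. If $Nh^2\le1/4$, the total variation distance between the two laws of the data is at most $\sqrt{Nh^2}\le1/2$. The triangle inequality then gives the following fact.
\begin{quote}
$(*)$ On any Borel set, the average of the two $L_1$ risks of an estimator is at least a quarter of the $L_1$ distance between the two targets on that set.
\end{quote}
We specify distributions through $W$, as the conditions of Assumption 1 are invariant under shifts of $y$. Set $W_0(y):=\int_0^ye^{\gamma v}\dd v$, and let $c_0$ be a small constant. Fix a $C^\infty$ function $\chi$ with compact support in $(0,1)$, $0\le\chi\le1$ and $\chi(1/2)=1$.

\subsection*{Step 1: the term $A$}
Take $\gamma\in(-B,B)$, with $\gamma=0$ if it is not prescribed. Let $\mathcal{I}:=\{i\ge0:y_i\le\ln(\theta\vee1)+1\}$. For $\sigma\in\{0,1\}^{\mathcal I}$ set
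$$\phi_\sigma(y):=y+c_0\eps\sum_{i\in\mathcal I}\sigma_iH_i^{s+1}\chi\left(\frac{y-y_i}{H_i}\right),\qquad W^\sigma:=W_0\circ\phi_\sigma.$$
The derivatives of $\phi_\sigma(y)-y$ up to order $s+1$ are bounded by $Cc_0\eps$, and the shape function of $W^\sigma$ is $\gamma\phi_\sigma'+\phi_\sigma''/\phi_\sigma'$. For small $c_0$, therefore, $\phi_\sigma$ maps each cell increasingly onto itself and Assumption 1 holds. The shape function equals $\gamma$ on $[\ln(\theta\vee1)+2,\infty)$, which is $[\ln(k\vee m)+2,\infty)$ on the scale of $V$. On $W_0(J_i)$, the density of a block maximum and the target both depend on $\sigma$ only through $\sigma_i$.

Let $\sigma$ and $\sigma'$ differ only at $i$, with $\sigma_i=1$, and transform the data by $W_0^{-1}$. At the point $\phi_\sigma(y)$, $y\in J_i$, the two densities are $g(y)/\phi_\sigma'(y)$ and $g(\phi_\sigma(y))$. By (\ref{grid}), their logarithms differ by at most $Cc_0\eps H_i^s$. Using (\ref{grid}) again,
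$$Nh^2\le Cc_0^2\eps^2H_i^{2s}\nu_i\le Cc_0^2\le1/4.$$
The two target distribution functions agree at $W_0(y_i)$. At $W^\sigma(y_i+H_i/2)$ they differ by at least $c_0\eps H_i^{s+1}\min_{J_i}g_\theta$. Averaging over $\sigma$ and applying $(*)$ on each $W_0(J_i)$, we bound the maximal risk from below by
$$\frac{c_0\eps}4\sum_{i\in\mathcal I}H_i^{s+1}\min_{J_i}g_\theta.$$

If $\theta\le1$, the cells cover $[y_0,1]$, on which $Tg\ge1$. The sum is then at least
$$c\int_{y_0}^1H^sg_\theta\dd y=c\theta T^{-r}\int_{1/e}^{u_*}u^{-r}e^{(r-\theta)u}\dd u\ge cA,$$
because the integrals over $(0,1/e)$ and $(1/e,1)$ are comparable. If $1\le\theta\le T$, keep only the cells that meet $[\ln\theta,\ln\theta+1]$. On them $g_\theta\ge c$ and $g\le e/\theta$, so $H_i^s\ge c(\theta/T)^r$. Their total length is at least $1$, and by (\ref{AD}) the sum is again at least $cA$. Thus the risk is at least $c\eps A$. In view of (\ref{AD}), this proves the theorem for $\theta\ge1$.

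\subsection*{Step 2: a pair that differs only in the lower tail}
Let $\theta\le1$. If $\theta L\ge1$, keep $\gamma$ as above, and if $\theta L<1$, take $\gamma=B$. Set $\tau_0(t):=(1-e^{-t})^s$ for $t\ge0$ and $\tau_0(t):=0$ for $t<0$. Let $\tau$ be the convolution of $\tau_0$ with a $C^\infty$ probability density supported in $[0,1/L]$. Then $\tau$ is nondecreasing, its derivatives up to order $s$ are bounded by $C$, and $\tau_0(t-1/L)\le\tau(t)\le\tau_0(t)$.

For $\bar u\in[L/2,2L]$ and $\bar y:=-\ln\bar u$, define $W_1$ by
$$W_1=W_0~~\text{on}~~[\bar y,\infty),\qquad \ln W_1'(y)=\gamma y+c_0\eps\tau(\bar y-y).$$
Its shape function is $\gamma-c_0\eps\tau'(\bar y-y)\le\gamma$. Hence the corresponding distributions $F_0$ and $F_1$ lie in the restricted class of the theorem for small $c_0$. We claim that
\begin{align}
\sup_x|F_1^m(x)-F_0^m(x)|\ge c\times\begin{dcases}
\eps(\theta L)^{-s}e^{-\theta\bar u}~~~&\text{for}~~~\theta L\ge1\\
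1\wedge\eps(\theta L)^{-B}~~~&\text{for}~~~\theta L<1.
\end{dcases}\label{sep}
\end{align}

Take $y=\bar y-t$ such that $u=\bar u+8/\theta$. Then $t=\ln\{1+8/(\theta\bar u)\}\ge\ln(1+4/L)\ge2/L$, and
$$\Delta:=\frac{W_0(y)-W_1(y)}{W_0'(y)}\ge c_0\eps\int_0^t\tau(v)e^{\gamma(t-v)}\dd v.$$
If $\theta L\ge1$, then $t\le\ln17$ and $t\asymp(\theta L)^{-1}$. On $[3t/4,t]$ we have $\tau\ge\tau_0(t/4)\ge ct^s$, so $\Delta\ge c\eps(\theta L)^{-s-1}$. If $\theta L<1$, then $t>1$ and $e^t\ge(\theta L)^{-1}$. Integration over $[1/2,1]$ gives $\Delta\ge c\eps(\theta L)^{-B}$.

Set $\delta:=e^{-B}(1\wedge\Delta)$. Since $W_0(y)-W_0(y-\delta)\le\delta e^BW_0'(y)$, we have $W_1(y)\le W_0(y-\delta)$. At $x=W_1(y)$, therefore,
$$F_1^m(x)-F_0^m(x)\ge e^{-\theta u}-\exp(-\theta ue^\delta)\ge ce^{-\theta\bar u}(1\wedge\theta u\delta).$$
Now (\ref{sep}) follows from $\theta u\ge8\vee(\theta L/2)$.

\subsection*{Step 3: the term $D$}
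Take $\bar u=u_*$, so that $\bar y=y_0$. The densities $p_0$, $p_1$ of a block maximum agree above $W_0(y_0)$, and
$$h^2\le\int(p_0+p_1)\{1\wedge|\ln(p_0/p_1)|\}^2.$$
Apply Lemma 1, with $1$ in place of $\theta$, $z=y_0$ and $d=0$, to $(W,U)=(W_0,W_1)$ and to $(W_1,W_0)$. In both cases $\omega(y_0-v)\le c_0\eps v^s\le c_0\eps L^{-s}(1+Lv)^s$ for $v\ge0$. Thus $\Lambda_1\le Cc_0\eps L^{-s}\Omega_1$ on $(-\infty,y_0)$, and (\ref{Omega}) gives
$$Nh^2\le Cc_0^2TL^{-2s}\int_{-\infty}^{y_0}\Omega_1^2\,g\dd y\le Cc_0^2TL^{-2s}e^{-u_*}=Cc_0^2\le1/4.$$
By $(*)$ and (\ref{sep}), the risk is at least $c(1\wedge\eps D)$. Together with Step 1, this proves the theorem. \hfill$\square$

\section{Proof of Theorem 2}
\subsection*{Step 1: the estimator is well defined}
Fix $i\le I$. Between consecutive nodes of $J_i$, the quantity $N(1-e^{-u})$ decreases by $N\int g\ge\nu_i/(eq)>1$. The ranks $j(y_{il})$ are therefore distinct, and the spacings in $Q_i$ are almost surely positive.

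Let $P_1$, $P_2$ be polynomials of degree at most $s-1$. By the mean value theorem for integrals, each of the $q$ subintervals contains a point at which $P_1-P_2=\ln(\int e^{P_1}/\int e^{P_2})$, the integrals being over that subinterval. At this point $|P_1-P_2|\le Q_i(P_1)+Q_i(P_2)$. The odd-numbered subintervals give $s$ such points at mutual distances at least $H_i/q$. Lagrange interpolation yields
\begin{align}
|P_1(v)-P_2(v)|\le C\{Q_i(P_1)+Q_i(P_2)\}(1+|v-y_i|/H_i)^{s-1},\qquad v\in\mathbb{R}.\label{Lagrange}
\end{align}
The continuous function $Q_i$ thus has compact sublevel sets, and $\widehat P_i$ exists.

\subsection*{Step 2: the order statistics}
We may write $Z(y)=W(-\ln E_{(j(y))})$, where $E_{(1)}<\cdots<E_{(N)}$ are standard exponential order statistics. Set $d(y):=-\ln E_{(j(y))}-y$, so that $Z(y)=W(y+d(y))$, and
$$\eta_i:=(1+u_i)|d(y_i)|+H_i^{-1}\max_l|d(y_{il})-d(y_i)|.$$

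\begin{lemma}
For $i\le I$, $\E(1\wedge\eta_i)\le C\nu_i^{-1/2}$.
\end{lemma}
{\it Proof.} Let $y$ be a node of $J_i$, $M(y):=N-j(y)=\lfloor Ne^{-u}\rfloor$ and $S(y):=E_{(j(y))}-u$. By R\'enyi's representation [15], jointly over the nodes,
$$E_{(j(y))}=\sum_{l=M(y)+1}^N\mathcal{E}_l/l,$$
where the $\mathcal{E}_l$ are independent standard exponential variables. Set $\pi_i:=e^{u_i}/N=u_iH_i/\nu_i$. By (\ref{grid}), $\pi_i\le(u_i\wedge1)/\nu_i\le1$, and so $1/M(y)\le2\pi_i$. Both $\E E_{(j(y))}$ and $u$ lie between $\ln\{N/(M(y)+1)\}$ and $\ln\{N/M(y)\}$. Hence $|\E S(y)|\le2\pi_i$.

Since $N(u_i\wedge1)\ge\nu_i\ge1$, we have $j(y_i)\le2N(u_i\wedge1)$, and
$${\rm Var}\,S(y_i)\le\frac1{M(y_i)}-\frac1N\le\frac{2\pi_ij(y_i)}N\le\frac{4(u_i\wedge1)^2}{\nu_i}.$$
The difference $S(y)-S(y_i)$ involves at most $e\nu_i+1$ of the $\mathcal{E}_l$, each with a coefficient of size at most $\pi_i$. Its second moment is therefore at most $C\nu_i\pi_i^2=C(u_iH_i)^2/\nu_i$. It follows that $\E\zeta\le C\nu_i^{-1/2}$ for
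$$\zeta:=\frac{|S(y_i)|}{u_i\wedge1}+\max_l\frac{|S(y_{il})-S(y_i)|}{u_iH_i}.$$

Finally, $d(y)=-\ln(1+S(y)e^y)$, where
$$|S(y_i)e^{y_i}|\le\frac{\zeta}{1\vee u_i},\qquad|S(y)e^y-S(y_i)e^{y_i}|\le eH_i\zeta+(e^{H_i}-1)\zeta\le5H_i\zeta.$$
The function $\ln(1+x)$ is $2$-Lipschitz on $[-1/2,1/2]$. Hence $\eta_i\le14\zeta$ if $\zeta\le1/12$, and $1\wedge\eta_i\le14\zeta$ always. \hfill$\square$

\subsection*{Step 3: the pointwise error}
Set $\beta_i:=(1\wedge\eta_i)+\eps H_i^s$. Lemma 2 and (\ref{grid}) give $\E\beta_i\le C\nu_i^{-1/2}$. With $U=\widehat W$ in the definition of $\Lambda_\theta$, we show that
\begin{align}
\Lambda_\theta(y)\le C\beta_i\{1+\theta(u\wedge1)\}~~\text{inside}~~J_i~~(i\le I),\qquad
\Lambda_\theta(y)\le C\beta_0\Omega_\theta(y)~~\text{for}~~y<y_0.\label{point}
\end{align}
Since $\Lambda_\theta\le1$, we may assume that the relevant $\eta_i$ is less than a small constant. Set $d:=d(y_i)$. The $l$th spacing is the integral of $W'(\cdot+d)$ over the $l$th subinterval with each endpoint moved by at most $\eta_iH_i$. As $\ln W'$ is $B$-Lipschitz and $H_i\le1$, these moves change the logarithm of the integral by at most $C\eta_i$.

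Let $P$ be the Taylor polynomial of degree $s-1$ of $\ln W'(\cdot+d)$ at $y_i$. By Assumption 1, its remainder is at most $\eps|v-y_i|^s$ on $\mathbb{R}$. Hence
$$|\widehat c_i|\le Q_i(\widehat P_i)\le Q_i(P)\le C\beta_i,$$
where the first inequality follows by summing over the subintervals. By (\ref{Lagrange}),
$$|\widehat P_i(v)+\widehat c_i-\ln W'(v+d)|\le C\beta_i(1+|v-y_i|/H_i)^s,\qquad v\in\mathbb{R}.$$

Now apply Lemma 1 with $z=y_i$. For $y\in J_i$ we have $|d|\le\beta_i/(1+u)$ and $H_i\le2/(1+u)$. Since $(1+\theta u)/(1+u)\le1+\theta(u\wedge1)$, the first bound in (\ref{point}) follows. For $i=0$ and $y<y_0$, the inequalities $|d|\le2\beta_0/L$ and $1/H_0\le L$ give the second.

\subsection*{Step 4: integration}
Both $\widehat f_{(m)}$ and $f_{(m)}$ are probability densities, and $(1-x)_+\le1\wedge|\ln x|$ for $x\ge0$. Therefore
$$\int|\widehat f_{(m)}-f_{(m)}|=2\int(\widehat f_{(m)}-f_{(m)})_+\le2\int\Lambda_\theta(y)g_\theta(y)\dd y.$$

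The function $\nu$ is an increasing function of the unimodal $g$, so $\nu<6q$ on $[y_{I+1},\infty)$. There $\Lambda_\theta\le1\le C\nu^{-1/2}$. Together with (\ref{point}), this gives
$$\E\Lambda_\theta(y)\le C\nu(y)^{-1/2}\{1+\theta(u\wedge1)\}\qquad\text{for almost all}~~y\ge y_0.$$
By (\ref{grid}), the part of $[y_0,\infty)$ on which $Tg\ge1$ contributes to the risk at most
$$C\eps\theta T^{-r}\int_0^{u_*}\{1+\theta(u\wedge1)\}u^{-r}e^{(r-\theta)u}\dd u\le C\eps A.$$
For $\theta\le1$ this is immediate, and for $\theta\ge1$ it follows from $r-\theta\le-\theta/2$ and (\ref{AD}). On the part where $Tg<1$ we have $u<1$, because $Tg(y_0)\ge1$, and hence $u<e/T$. As $\theta\le T$, this part contributes at most
$$C\eps\theta\int_0^{e/T}(Tu)^{-1/2}\dd u\le C\eps\theta/T\le C\eps A.$$

For $y<y_0$ we use $\E\beta_0\le C\eps L^{-s}$ and (\ref{Omega}). If $\theta L\ge1$, the contribution is at most
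$$C\eps L^{-s}(1+\theta)e^{-\theta u_*}\int_0^\infty\theta e^{-\theta w}(1+w)^s(1+\theta w)^{B+2}\dd w\le C\eps L^{-s}(1+\theta)(1+\theta^{-1})^se^{-\theta u_*}.$$
This is at most $C\eps D$ for $\theta\le1$, and at most $C\eps A$ for $\theta\ge1$ by (\ref{AD}). If $\theta L<1$, the contribution is at most
$$C\eps(\theta L)^{-B}\int_0^\infty\theta e^{-\theta u}(1+\theta u)^{B+1}\dd u\le C\eps D.$$
The loss never exceeds $2$, so the risk is at most $C\Psi$. \hfill$\square$

\section{Proofs of the corollaries and of Theorems 3 and 4}
\subsection*{Proof of Corollary 1}
The case $k\le m$ follows from (\ref{AD}). For fixed $\theta$, we have $D\asymp T^{-\theta}L^{-s(1-2\theta)}$. The integral in $A$ is of the order $1$, $L^{1-r}$ or $L^{-r}e^{(r-\theta)u_*}$ according as $\theta>r$, $\theta=r$ or $\theta<r$. In the first two cases $D\le CA$. In the last case $A\asymp D$, because $r(2s+1)=s$. \hfill$\square$

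\subsection*{Proof of Corollary 2}
Assumption 2 eventually holds for both block sizes $k$ and $1$, and $L\sim\ln N$.

(i) For $\theta\ge1$ we have $A\le C(\theta/T)^r$, and for $\theta\le1$ we have $A\le CT^{-r}u_*^{-r}e^{ru_*}\le CL^{-s}$. Thus $A\to0$. Moreover, $D\to0$ if and only if $\theta L\to\infty$.

(ii) By Corollary 1, $R(n,1,m)$ is of the order $(\theta/T)^r$. If $\liminf\theta>r$, then $A\le\Gamma(1-r)\theta(\theta-r)^{r-1}T^{-r}$ and $D\le e^{-\theta u_*}$ are both $O((\theta/T)^r)$. Otherwise $\theta\to\theta_0\le r$ along a subsequence. If $\theta_0>0$, Fatou's lemma gives $T^rA\to\infty$ along it. If $\theta_0=0$, then $1\wedge\eps D\ge T^{-o(1)}$. In either case $\Psi/(\theta/T)^r$ is unbounded. \hfill$\square$

\subsection*{Proof of Theorem 3}
Let $\eps=n^{-a\rho+o(1)}$ with $\eps\le1$. Then $T/\theta=n\eps^2/m=n^{1-a-2a\rho+o(1)}$, and Assumption 2 eventually holds. If $\theta_0<\infty$, the definitions give $A+D=T^{-(\theta_0\wedge r)+o(1)}$. If $\theta_0=\infty$, (\ref{AD}) applies. In both cases $\Psi=n^{-\lambda+o(1)}$.

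For the lower bound take $\eps:=\bar\eps(\ln(k\vee m)+2)$. Since $\bar\eps$ is nonincreasing, the restricted class in Theorem 1 satisfies Assumption 3.

For the upper bound we may assume $\theta_0<\infty$, since otherwise we can merge the blocks in groups of $\lfloor m/k\rfloor$ and obtain $\theta_0=1$. Set $b_n:=\ln\{(k\wedge m)/(2\ln n)\}$, which exceeds $b+1$ for large $n$. Fix a $C^\infty$ function $\chi_1$ with values in $[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Given $F$ satisfying Assumption 3, let $\widetilde V$ equal $V$ on $[b_n,\infty)$ and have the shape function
$$\widetilde\xi(y):=\xi(b_n)+\chi_1(y-b_n)\{\xi(y)-\xi(b_n)\}.$$
Then $\widetilde V$ satisfies Assumption 1 with $\eps:=C\bar\eps(b_n-1)=n^{-a\rho+o(1)}$, and $\eps\to0$. The probability of $G+\ln(k\wedge m)<b_n$ is $n^{-2}$. Replacing $V$ by $\widetilde V$ therefore changes the law of the data by at most $1/n$ in total variation, and the target by at most $2n^{-2}$ in $L_1$. By Theorem 2, the risk at $F$ is at most $C\Psi+4/n$. As $\lambda<1/2$, the result follows. \hfill$\square$

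\subsection*{Proof of Theorem 4}
(i) The upper bound follows from Corollary 1. For the lower bound, fix $\delta\in(0,1)$ and use the pair $F_0$, $F_1$ of Appendix B with $\bar u:=(1+\delta)\ln N$. The two distributions agree above $W_0(\bar y)$. The number $S$ of observations in a block that exceed this point is binomial with mean $\mu=k(1-e^{-\bar u/k})\sim\bar u$. Choose $z\in(0,1)$ with $(1-z)(1+\delta)>1$. Then
$$N\,\mathbb{P}(S<K)\le Nz^{-K}\E z^S\le Nz^{-K}e^{-(1-z)\mu}\to0.$$
Hence the total variation distance between the two laws of the recorded data tends to zero. By (\ref{sep}) and the argument for $(*)$, $R_K\ge N^{-\theta(1+\delta)+o(1)}$. Now let $\delta\downarrow0$.

(ii) The lower bound follows from Corollary 1 with $k=1$. For the upper bound, choose in each block a uniformly random set of $m$ of the $k$ ranks, independently of everything else. By exchangeability, the largest observation with a chosen rank has distribution $F^m$. It has been recorded unless the set misses the top $K$ ranks, which has probability at most $(1-\theta)^K\le N^{-2}$. Outside an event of probability at most $1/N$, we thus observe $N$ independent maxima of size $m$. We apply the estimator of Theorem 2 with block size $m$, and we return a fixed density on the exceptional event. The risk is $O(N^{-r})=O((m/n)^r)$. By Jensen's inequality, averaging the estimator over the random sets removes the randomization without increasing the risk. \hfill$\square$

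\end{document}
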